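# A Short Proof that Shift Couplings Decide Differential Privacy for Output-Distinct Single-Threshold Programs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Proofs of differential privacy (DP) are easy to get wrong. The Sparse Vector Technique (SVT) only compares noisy query answers with a noisy threshold, yet several of its published variants are not $\varepsilon$-DP for any finite $\varepsilon$ [8]. Checking privacy automatically is undecidable in general [2], and research has gone in two directions. One searches for proofs of a fixed shape, such as **shift couplings** [3, 1] or the closely related randomness alignments [11]. These translate the noise so that runs on neighboring inputs give the same output. The other restricts the programs until privacy becomes decidable. Chadha, Sistla and Viswanathan [4] obtained a linear-time test for automata with one stored threshold, called DiPA, and later treated several thresholds with Bhusal [5].

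Farzan, Li, Nikolov and Nittoor [6] joined the two directions. They consider single-threshold programs with Laplace noise that are *output-distinct*, meaning that the output reveals the transitions taken. Their main theorem [6, Theorem 2.3] says that shift couplings are complete for this class. Such a program is private exactly when each of finitely many "periodic" pieces admits shifts satisfying a privacy constraint system.

The only proof we know of is indirect. It translates the program into a DiPA and matches unsatisfiable systems with four forbidden graph structures. It then invokes the main theorem of [4], whose lengthy proof must produce a privacy violation from each of the four structures.

We give a direct proof, which constructs the coupling from the assumption of privacy. Its main observation is that **a valid shift is a limit of rescaled runs**. Move the input $k$ steps in a fixed direction. By privacy, a given path keeps probability at least a constant times $e^{-k\varepsilon}$. By the Laplace tail bound, some run then follows that path using noise of norm at most about $k\varepsilon$. Dividing this run by $k$ and passing to a limit gives a shift coupling of cost at most $\varepsilon$. To solve the constraint system of a periodic piece, we apply this to one long path, round the shifts to $\{-1,0,1\}$, and read off the solution.

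The only tail estimate is one use of Markov's inequality. There is no translation between models and no classification of obstructions, and we use no result of [4, 5, 6]. The linear-time decision procedure for the same class [6, Theorem 2.5] follows in a few more lines. The proof also identifies the exact privacy parameter as the worst-case cost of an optimal shift, when the shift is chosen separately for each path and pair of inputs. This is a path-by-path form of an optimality conjecture in [6]. We do not treat the separate multivariable model of [6].

Several ingredients come from earlier work. The framework of coupling strategies and periodic programs is from [6], and the soundness of shifts is the standard argument of [3, 11]. Chaining the privacy inequality to obtain a lower bound is familiar from packing arguments [7]. Repeating cycles to accumulate privacy loss is the method of [4], and our Lemma 2.4 corresponds to their exclusion of "leaking cycles". As we recall them, the counterexamples of [5] are analyzed at small noise, which is akin to our large inputs. What we add is the use of this limit to produce the coupling itself, and the extraction of a whole strategy from one path.

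## 2 Our Model and Results

The model and the constraint system are those of [6]. That extended abstract describes them in words and identifies its output-distinct programs with DiPA. We write the definitions out using the conventions of [4]. Remark 2.6 explains why the theorem is insensitive to the remaining choices.

**Transitions and programs.** A **control flow graph** $G$ has finitely many states, one of them initial. Each state $q$ is an input state or a non-input state, and has rates $d_q,d'_q>0$ and means $\mu_q,\mu'_q$. Each edge, or **transition**, has

- a guard, which is $\mathtt{true}$, $<$ or $\ge$;
- an output, which is a symbol of a finite set $\Gamma$, $\mathtt{insample}$ or $\mathtt{insample'}$;
- a flag saying whether it is an **assignment**.

A transition is **guarded** if its guard is $<$ or $\ge$. It inherits the rates, means and input status of its source.

At state $q$, the program draws independent Laplace samples $\mathtt{insample}$ and $\mathtt{insample'}$, with densities proportional to $e^{-d_q|y-\mu_q|}$ and $e^{-d'_q|y-\mu'_q|}$. At an input state, it reads the next number of its input stream and adds it to both. It then takes the transition whose guard holds when $\mathtt{insample}$ is compared with the stored threshold $\mathtt x$, and stops if there is none. It emits that transition's output and, on an assignment, sets $\mathtt x:=\mathtt{insample}$. We require the following.

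- *Initialization.* The initial state has one outgoing transition, an unguarded assignment.
- *Determinism.* Transitions leaving the same state have different guards, and an unguarded transition is the only one leaving its source.
- *Guards read input.* Every guarded transition leaves an input state.

The **program** $P$ is the set of words $w=t_1\cdots t_n$ of transitions that form walks from the initial state. These words are the **straight line programs** of [6]. Throughout, $P$ is **output-distinct**: two transitions leaving the same state have different outputs, at least one of which is in $\Gamma$.

Two input streams are **adjacent** if they differ by at most $1$ in each entry. The program is **$\varepsilon$-DP** if, for every $n$ and every measurable set $S$ of output sequences of length $n$, the probability that the output begins with an element of $S$ changes by a factor of at most $e^\varepsilon$ between adjacent streams. It is **private** if it is $\varepsilon$-DP for some finite $\varepsilon$.

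Let $\Pr_a[w,S]$ be the probability that the run on stream $a$ begins with $w$ and that the outputs of these steps form an element of $S$. Since the outputs determine the word, $\varepsilon$-DP is equivalent to

$$\Pr\nolimits_a[w,S]\le e^{\varepsilon}\Pr\nolimits_b[w,S]\qquad\text{for all } w\in P,\text{ all } S,\text{ and all adjacent } a,b. \tag{1}$$

**Shifts for straight line programs.** Fix $w=t_1\cdots t_n\in P$. For a guarded step $i$, let $\mathrm{at}(i)$ be the last assignment step before $i$. Collect the samples along $w$ in a vector $z=(z_i,z'_i)_{i\le n}\in\mathbb R^{2n}$, and put

$$\|z\|=\sum_{i=1}^n\big(d_{t_i}|z_i|+d'_{t_i}|z'_i|\big).$$

Let $A(w,S)$ be the set of $z$ for which every guard holds between $z_i$ and $z_{\mathrm{at}(i)}$, and the output sequence lies in $S$. Then

$$\Pr\nolimits_a[w,S]=\Pr\big[m(a)+\eta\in A(w,S)\big],$$

where $m(a)$ is the vector of sample means along $w$ on stream $a$, and $\eta$ has density proportional to $e^{-\|\eta\|}$.

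Put $D(t)=[-1,1]$ for an input transition $t$, and $D(t)=\{0\}$ otherwise. A **difference** for $w$ is a vector $\Delta\in\mathbb R^{2n}$ with $\Delta_i=\Delta'_i\in D(t_i)$ for all $i$. The differences are exactly the vectors $m(b)-m(a)$ with $a,b$ adjacent. A **shift** $\gamma\in\mathbb R^{2n}$ is **valid** if

- **(V1)** $\gamma_i\le\gamma_{\mathrm{at}(i)}$ when $t_i$ has guard $<$, and $\gamma_i\ge\gamma_{\mathrm{at}(i)}$ when $t_i$ has guard $\ge$;
- **(V2)** $\gamma_i=0$ when $t_i$ outputs $\mathtt{insample}$, and $\gamma'_i=0$ when $t_i$ outputs $\mathtt{insample'}$.

Its **cost** against $\Delta$ is $\|\gamma-\Delta\|$. The following lemma contains all the probability in the proof.

**Lemma 2.1.** *Let $\varepsilon\ge0$. An output-distinct program $P$ is $\varepsilon$-DP if and only if, for every $w\in P$ and every difference $\Delta$ for $w$, some valid shift has cost at most $\varepsilon$.*

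*Proof.* Suppose such shifts exist. Given $w$, $S$ and adjacent $a,b$, let $A=A(w,S)$, and take the shift $\gamma$ for $\Delta=m(b)-m(a)$. Adding $\gamma$ preserves guards and outputs, so

$$m(a)+\eta\in A\quad\Longrightarrow\quad m(b)+(\eta+\gamma-\Delta)\in A.$$

Translation by $\gamma-\Delta$ changes the density of $\eta$ by a factor of at most $e^{\|\gamma-\Delta\|}\le e^\varepsilon$. This gives (1).

Conversely, assume (1), and fix $w$ and $\Delta$. Let $S$ require every real output to lie in $[-1,1]$, and write $A=A(w,S)$ and $m=m(0)$. We can choose the coordinates of $z$ one at a time in $(-1,1)$ so that every guard holds strictly. Thus $A$ has nonempty interior, and $p=\Pr[m+\eta\in A]>0$.

Let $a$ be the stream that lists $\Delta_i$ for the input steps $i$, followed by zeros. Then $m(ka)=m+k\Delta$, and consecutive streams in $0,a,2a,\dots$ are adjacent. Applying (1) $k$ times gives

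$$\Pr[m+k\Delta+\eta\in A]\ge p\,e^{-\varepsilon k}. \tag{2}$$

Fix $\lambda>\varepsilon$ and $\theta\in(\varepsilon/\lambda,1)$. Since $\|\eta\|$ is a sum of $2n$ independent standard exponential variables, Markov's inequality for $e^{\theta\|\eta\|}$ gives

$$\Pr\big[\|\eta\|>\lambda k\big]\le(1-\theta)^{-2n}e^{-\theta\lambda k}. \tag{3}$$

For all large $k$, the bound in (3) is smaller than the bound in (2). Hence there is a point $z^{(k)}\in A$ with $\|z^{(k)}-m-k\Delta\|\le\lambda k$.

The sequence $z^{(k)}/k$ is bounded, and any limit point $\gamma$ has $\|\gamma-\Delta\|\le\lambda$. This $\gamma$ satisfies (V1) because each $z^{(k)}$ satisfies the guards. It satisfies (V2) because the output coordinates of $z^{(k)}$ stay in $[-1,1]$. The valid shifts form a closed set and $\lambda>\varepsilon$ was arbitrary, so a valid shift nearest to $\Delta$ has cost at most $\varepsilon$. ∎

We will use a discrete form of this lemma. Given $\gamma$ and $\Delta$, call step $i$ **exceptional** if $(\gamma_i,\gamma'_i)\ne(\Delta_i,\Delta_i)$.

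**Corollary 2.2.** *If $P$ is private, there is an integer $N\ge1$ with the following property. For every $w\in P$ and every difference with entries in $\{-1,0,1\}$, some valid shift with entries in $\{-1,0,1\}$ has fewer than $N$ exceptional steps.*

*Proof.* Let $P$ be $\varepsilon$-DP, let $d$ be the smallest rate in $G$, and take $N>2\varepsilon/d$. Take the shift from Lemma 2.1. Replace each entry $y$ by $\operatorname{sign}(y)$ if $|y|\ge1/2$, and by $0$ otherwise. This map is nondecreasing and fixes $0$, so it preserves validity. A step that is exceptional after rounding contributed at least $d/2$ to the cost before rounding. There are therefore at most $2\varepsilon/d$ such steps. ∎

**Periodic programs.** A transition is **cyclic** if it lies on a cycle of $G$, that is, inside a strongly connected component. Otherwise it is **acyclic**, and it occurs at most once in any word. A **periodic program** is a language $L\subseteq P$ given by an expression built from transitions and the empty word using only concatenation and star. A **decomposition** writes $P$ as a finite union of periodic programs. One exists because every regular language is a finite union of such union-free languages [9].

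A **coupling strategy** for $L$ gives each transition $t$ occurring in $L$ two functions $g_t,g'_t:D(t)\to[-1,1]$. For a word $w\in L$ and a difference $\Delta$, it induces the shift

$$\gamma_i=g_{t_i}(\Delta_i),\qquad\gamma'_i=g'_{t_i}(\Delta_i).$$

The **privacy constraint system** for $L$ asks for a strategy with two properties.

- *Validity.* Every induced shift is valid.
- *Finite cost.* Cyclic transitions cost nothing: $g_t(\delta)=g'_t(\delta)=\delta$ for every cyclic $t$ and every $\delta\in D(t)$.

The next two lemmas show that, in a private program, a guarded transition of $L$ always takes its threshold from the same assignment.

The **skeleton** of a word is its subsequence $s_1\cdots s_r$ of acyclic transitions. The word passes through distinct strongly connected components $K_0,\dots,K_r$, where $K_0$ contains the initial state and $K_h$ contains the target of $s_h$. These components depend only on the skeleton. The acyclic transitions preceding a step with source in $K_h$ are exactly $s_1,\dots,s_h$.

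**Lemma 2.3.** *All words of a periodic program $L$ have the same skeleton.*

*Proof.* A letter under a star occurs twice in some word of $L$, so it is cyclic. The skeleton of every word of $L$ thus consists of the acyclic letters of the expression, in order. ∎

**Lemma 2.4.** *Let $P$ be private, and let $j$ be a guarded step of a word $w\in P$. Then $t_{\mathrm{at}(j)}$ is acyclic. Hence, if the source of $t_j$ is in $K_h$, then $t_{\mathrm{at}(j)}$ is the last assignment among $s_1,\dots,s_h$.*

*Proof.* Suppose a cycle $C$ begins with the assignment $t_{\mathrm{at}(j)}$. Then $C$ contains a guarded transition $t$. Otherwise determinism would keep $w$ on $C$ from step $\mathrm{at}(j)$ onward, and step $j$ could not be guarded.

Let $u$ be the part of $w$ before step $\mathrm{at}(j)$, and consider $u(CC)^N\in P$, with $N$ from Corollary 2.2. In each block $CC$, mark one occurrence of $t$ in the second copy of $C$. At marked steps, set $\Delta_i=1$ if $t$ has guard $<$, and $\Delta_i=-1$ if it has guard $\ge$. Set $\Delta_i=0$ at all other steps.

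Each block begins with an assignment. So for a marked step $i$, the step $\mathrm{at}(i)$ is an unmarked step of the same block. If neither step were exceptional, then $\gamma_i=\Delta_i$ and $\gamma_{\mathrm{at}(i)}=0$ would violate (V1). Every valid shift therefore has an exceptional step in each of the $N$ blocks, contradicting Corollary 2.2. ∎

We can now prove the main theorem of [6].

**Theorem 2.5** ([6, Theorem 2.3])**.** *Let $P$ be an output-distinct single-threshold program, with any decomposition into periodic programs. Then $P$ is $\varepsilon$-DP for some finite $\varepsilon>0$ if and only if every member of the decomposition has a satisfiable privacy constraint system.*

*Moreover, if $P$ is private, then the system of every periodic $L\subseteq P$ has a solution in which $g_t$ and $g'_t$ are constants in $\{-1,0,1\}$ for each acyclic $t$.*

*Proof.* Suppose the systems are satisfiable. Every word lies in some member of the decomposition. So for every difference it has a valid shift of cost at most

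$$2\sum_{t\text{ acyclic}}(d_t+d'_t). \tag{4}$$

By Lemma 2.1, $P$ is private.

Conversely, let $P$ be private, and let $L\subseteq P$ be periodic, with skeleton $s_1\cdots s_r$ and components $K_0,\dots,K_r$. Take any word of $L$. At one visit to each $K_h$, insert $N$ copies of a closed walk that uses every transition inside $K_h$ (the empty walk if there are none). The resulting word $w^*\in P$ has the same skeleton, and it contains every cyclic transition of $L$ at least $N$ times.

Define a difference for $w^*$ by

$$\Delta_i=\begin{cases}0&\text{at non-input steps},\\-1&\text{at steps with guard }\ge,\\1&\text{at all other steps}.\end{cases}$$

Let $\gamma$ be the shift given by Corollary 2.2. For each transition $t$ of $L$, choose an occurrence $i(t)$ of $t$ in $w^*$, and define the strategy as follows.

- If $t$ is acyclic, let $i(t)$ be its only occurrence, and put $g_t\equiv\gamma_{i(t)}$ and $g'_t\equiv\gamma'_{i(t)}$.
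- If $t$ is cyclic, let $i(t)$ be a non-exceptional occurrence, and let $g_t$ and $g'_t$ be the identity. Such an occurrence exists because fewer than $N$ steps are exceptional.

The finite cost constraint holds by definition. For all $\delta\in D(t)$ we also have

$$g_t(\delta)\le\gamma_{i(t)}\ \text{ if $t$ has guard }<,\qquad g_t(\delta)\ge\gamma_{i(t)}\ \text{ if $t$ has guard }\ge, \tag{5}$$

$$|g_t(\delta)|\le|\gamma_{i(t)}|,\qquad|g'_t(\delta)|\le|\gamma'_{i(t)}|. \tag{6}$$

For acyclic $t$ these are equalities. For cyclic $t$ they follow from $\gamma_{i(t)}=\gamma'_{i(t)}=\Delta_{i(t)}$ and the choice of $\Delta$.

Now consider any induced shift on any word of $L$, at a step that takes $t$. It satisfies (V2) by (6), since $\gamma$ satisfies (V2) at $i(t)$. If $t$ is guarded, Lemmas 2.3 and 2.4 show that this step takes its threshold from the same acyclic assignment as step $i(t)$ of $w^*$. The induced shift of that threshold is thus the constant $\gamma_{\mathrm{at}(i(t))}$. So (V1) follows from (5), since $\gamma$ satisfies (V1) at $i(t)$. ∎

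For example, in SVT the word $w^*$ consists of the threshold assignment, $N$ comparisons with guard $<$, and a final comparison with guard $\ge$. One of the $N$ comparisons is non-exceptional, so it has shift $1$. This forces shift $1$ on the threshold, and then on the final comparison. We recover the usual coupling for SVT [3].

**Remark 2.6.** The equivalence in Theorem 2.5 survives the following changes of convention.

1. One may let shifts depend on the whole word and the whole difference. One may also demand zero cost only on the cycles of the subgraph used by $L$. Both changes relax the system, so our solution still satisfies it. Every transition allowed a positive cost still occurs at most once per word, so (4) holds with the sum taken over all transitions.

2. One may let the observer see that a run has stopped because no guard held. This strengthens the privacy assumption, so our construction still applies. For the other direction, treat stopping as a last step with the missing guard and a new output symbol. Give it $\gamma'_i=\Delta_i$, and $\gamma_i=-1$ for guard $<$ or $\gamma_i=1$ for guard $\ge$. This is valid and adds at most $2\max_q d_q$ to the cost.

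3. As in [4], one may multiply all rates by a parameter $\rho>0$ and ask for $O(\rho)$-DP. The constraint system does not mention the rates, and (4) is linear in them. So satisfiable systems give $O(\rho)$-DP, while an unsatisfiable system rules out privacy at every $\rho$.

**Deciding privacy.** A decomposition may be exponentially large, but we need not compute one. The functions $g_t$ in Theorem 2.5 have only four possible ranges, so a small automaton can guess them.

**Theorem 2.7** ([4]; [6, Theorem 2.5])**.** *Privacy of an output-distinct single-threshold program is decidable in time linear in the size of its control flow graph.*

*Proof.* Define a nondeterministic automaton with the four states $\{-1\}$, $\{0\}$, $\{1\}$ and $[-1,1]$, starting at $\{0\}$. Its state $X$ represents the range of the threshold's shift. On reading $t$, it picks a set $J$. This is $D(t)$ if $t$ is cyclic, and any of the three singletons otherwise. The choice must satisfy:

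- $\max J\le\min X$ if $t$ has guard $<$, and $\min J\ge\max X$ if $t$ has guard $\ge$;
- $J=\{0\}$ if $t$ outputs $\mathtt{insample}$, or if $t$ is cyclic and outputs $\mathtt{insample'}$.

It then moves to $J$ if $t$ is an assignment, and stays at $X$ otherwise.

We claim that $P$ is private if and only if the automaton has a run on every word of $P$. If $P$ is private and $w\in P$, apply the last part of Theorem 2.5 to $L=\{w\}$, and let $J_i$ be the range of $g_{t_i}$. Since $\Delta_i$ and $\Delta_{\mathrm{at}(i)}$ vary independently, validity gives the conditions above.

Conversely, take a run on $w$ and a difference $\Delta$. At cyclic steps, put $\gamma_i=\gamma'_i=\Delta_i$. At acyclic steps, let $\gamma_i$ be the element of $J_i$, and put $\gamma'_i=0$. Then $\gamma_i\in J_i$ at every step, and the state before a guarded step $i$ is $J_{\mathrm{at}(i)}$. So $\gamma$ is valid, with cost at most (4), and Lemma 2.1 proves the claim.

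To test the condition, first find the cyclic transitions by computing strongly connected components in linear time [10]. Determinize the automaton by the subset construction, which gives at most $16$ states, and search its product with $G$. The program is private exactly when no pair $(q,\emptyset)$ is reachable. The product is at most $16$ times the size of $G$. ∎

A natural next step is the conjecture of [6] that coupling proofs remain complete with three or more thresholds. Lemma 2.1 relies on each word imposing a conjunction of comparisons. With general Boolean guards, a word describes a union of cones, and a limit of rescaled runs need not translate that union into itself. Extending our approach would require handling such unions.

## References

[1] Aws Albarghouthi and Justin Hsu. Synthesizing coupling proofs of differential privacy. *Proceedings of the ACM on Programming Languages*, 2(POPL):58:1–58:30, 2017.

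[2] Gilles Barthe, Rohit Chadha, Vishal Jagannath, A. Prasad Sistla, and Mahesh Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. In *LICS*, pages 141–154, 2020.

[3] Gilles Barthe, Marco Gaboardi, Benjamin Grégoire, Justin Hsu, and Pierre-Yves Strub. Proving differential privacy via probabilistic couplings. In *LICS*, pages 749–758, 2016.

[4] Rohit Chadha, A. Prasad Sistla, and Mahesh Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. In *LICS*, pages 1–13, 2021. Full version: arXiv:2104.14519.

[5] Rohit Chadha, A. Prasad Sistla, Mahesh Viswanathan, and Bishnu Bhusal. Deciding differential privacy of online algorithms with multiple variables. In *CCS*, pages 1761–1775, 2023.

[6] Azadeh Farzan, Sky Li, Aleksandar Nikolov, and Vishnu Nittoor. Efficient decision procedures for differential privacy via probabilistic couplings. Extended abstract, *Theory and Practice of Differential Privacy (TPDP)*, 2024.

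[7] Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *STOC*, pages 705–714, 2010.

[8] Min Lyu, Dong Su, and Ninghui Li. Understanding the sparse vector technique for differential privacy. *Proceedings of the VLDB Endowment*, 10(6):637–648, 2017.

[9] Benedek Nagy. Union-free regular languages and 1-cycle-free-path-automata. *Publicationes Mathematicae Debrecen*, 68(1–2):183–197, 2006.

[10] Robert Tarjan. Depth-first search and linear graph algorithms. *SIAM Journal on Computing*, 1(2):146–160, 1972.

[11] Danfeng Zhang and Daniel Kifer. LightDP: Towards automating differential privacy proofs. In *POPL*, pages 888–901, 2017.
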